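# What One Run of an Optimal Learner Reveals About Its Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for recovering a reward from one run of a learning agent usually assume that the agent's algorithm is known. We assume only that the agent learns well. We study finite linear bandits and finite episodic MDPs with known transitions, unit Gaussian reward noise and a unique optimal policy.

In every deterministic MDP, one convex program applied to the visit counts of any asymptotically optimal learner recovers its reward up to potential shaping, as the horizon grows. If a consistent learner's regret is within a factor $1+\varepsilon$ of the Graves–Lai bound, the limiting normalized error is $O(\sqrt\varepsilon)$ with a universal constant. This order cannot be improved, and we also prove a finite-horizon bound.

Linear bandits and stochastic MDPs obey a square-root law instead. Of the $m$ degrees of freedom in the suboptimality gaps, an optimal learner asymptotically reveals at least $\sqrt{2m}-3/2$, up to a finite list of possibilities. For infinitely many $m$, both classes contain an environment in which some optimal learner reveals fewer than $\sqrt{2m}+3/2$ on an open set of rewards.

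## 1 INTRODUCTION

Inverse reinforcement learning (IRL) infers a reward from behavior. An agent that already acts optimally shows too little for this, because many rewards share an optimal policy [Ng and Russell, 2000]. Russell [1998] asked whether it helps to watch the agent while it learns. Guo et al. [2022] showed that it does in multi-armed bandits. Guha et al. [2024] carried the idea to linear bandits, where actions can far outnumber parameters.

Both works build their estimator around the demonstrator's algorithm, which an observer rarely knows. It is therefore natural to ask whether *learning well, by itself, exposes the reward*.

With unrelated arms it does, because an optimal learner plays an arm of gap $\Delta$ about $2\log T/\Delta^2$ times [Lai and Robbins, 1985]. In a structured environment this reasoning fails. An action may be played only for what it says about other actions, so its count need not reflect its own gap. We determine how much can still be recovered.

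**Contributions.** All results assume unit Gaussian noise, known transitions and a unique optimal action.

- In deterministic MDPs, a quadratic program of polynomial size inverts optimal exploration exactly. It consistently estimates the gap of every policy from one run of any asymptotically optimal demonstrator (Corollary 4.1).
- Its error depends on the demonstrator only through reliability and excess regret (Theorem 4.1). The square-root dependence on excess regret is necessary, even if the algorithm is known (Theorem 5.1).
- In linear bandits with known optimal value, and in stochastic MDPs, optimality forces about $\sqrt{2m}$ of the $m$ gap parameters to be revealed, up to a finite list. In the worst case it forces no more (Theorems 6.1 and 6.2). Some assumption beyond optimal regret, such as the known algorithm of Guha et al. [2024], is therefore needed for full recovery in general.

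## 2 RELATED WORK

**Learning from a learner.** Jacq et al. [2019] assume that the demonstrator performs soft policy improvement. Guo et al. [2022] treat successive elimination and UCB. They also observe that a count-based estimator is inconsistent when regret is optimal only in order. Guha et al. [2024] treat Phased Elimination under a geometric condition on the action set. Petriconi et al. [2026] recover a learner's internal gap estimates when its sampling rule is close to a known rule of Thompson type. Abdel Sadek et al. [2026] show that sublinear regret alone does not identify more than the preferred actions. Our hypothesis concerns the leading constant of the regret and places no condition on the algorithm's form.

**Optimal exploration.** The optimal constant is the value of a program due to Graves and Lai [1997]. Lattimore and Szepesvári [2017] give its form for linear bandits, and Tirinzoni et al. [2021] for episodic MDPs. Cuvelier et al. [2021] solve it efficiently for several classes of semi-bandits. These works go from rewards to exploration, and we go in the opposite direction.

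**Borrowed tools.** Our changes of measure follow Lai and Robbins [1985]. The demonstrator in Lemma 3.2 adds random padding to the three-stage scheme of Lattimore and Szepesvári [2017] and Dong and Ma [2022]. Our program is a variant of discrete extremal length [Duffin, 1962], and we compress it by rounding, in the spirit of Hassin [1992].

## 3 PROBLEM FORMULATION

### 3.1 ENVIRONMENTS

There is a finite set $\mathcal A\subset\mathbb R^d\setminus\{0\}$ of at least two actions, with $d\ge2$, and a reward parameter $\theta\in\mathbb R^d$. In each of $T$ rounds the demonstrator plays some $a\in\mathcal A$, whose mean reward is $\langle a,\theta\rangle$. All noise variables are independent standard Gaussians.

- In a **linear bandit**, $\mathcal A$ spans $\mathbb R^d$, and the demonstrator observes $\langle a,\theta\rangle$ plus noise. Put $I_a=aa^\top$.
- In an **MDP**, there are $d$ state–action pairs, a fixed initial state, and known acyclic transitions under which every state is reachable. A round is an episode, and the longest possible episode has $H$ steps. An action is a deterministic policy, identified with its occupancy vector $a\in[0,1]^d$. The demonstrator observes $\theta_e$ plus noise at each visited pair $e$. Put $I_a=\operatorname{diag}(a)$.

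Let $\Theta$ be the set of $\theta$ with a unique optimal action $a^*$. Write $\mu^*$ for the optimal value, $\Delta_a=\mu^*-\langle a,\theta\rangle$, and $\Delta_{\min}=\min_{a\ne a^*}\Delta_a$. The regret is $\mathrm{Reg}_T(\theta)=\mathbb E_\theta\sum_t\Delta_{a_t}$.

The observer knows the environment and sees the *demonstration*, which consists of the actions and the visited pairs. It sees no rewards, and it wants the gap vector $(\Delta_a)_a$. Given $a^*$ and $\mu^*$, this vector lies in the affine space
$$\mathcal D=\{(\mu^*-\langle a,\theta'\rangle)_a:\langle a^*,\theta'\rangle=\mu^*\},\qquad m:=\dim\mathcal D=\dim\operatorname{span}\mathcal A-1 .$$
In a linear bandit, the gaps and $\mu^*$ determine $\theta$. In an MDP, $\mathcal D$ does not depend on $\mu^*$, and the gaps determine $\theta$ exactly up to potential shaping [Ng et al., 1999].

### 3.2 OPTIMAL DEMONSTRATORS

Let $K=\ker I_{a^*}$ be the space of directions about which $a^*$ gives no information. Let $\bar a$ be the orthogonal projection of $a$ onto $K$, and $\bar I_a$ the compression of $I_a$ to $K$. For an *allocation* $\nu=(\nu_a)_{a\neq a^*}\ge0$, define
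$$V(\nu)=\sum_a\nu_a\bar I_a,\qquad w_b(\nu)=\sqrt{2\,\bar b^\top V(\nu)^{-1}\bar b}.$$
We call $w_b$ the *width* of $b$. The allocation is *feasible* if $V(\nu)\succ0$ on $K$ and $w_b(\nu)\le\Delta_b$ for all $b\ne a^*$. Its *cost* is $\sum_a\nu_a\Delta_a$. The Graves–Lai constant $C=C(\theta)$ is the least feasible cost, and a minimizer is an *optimal allocation*.

**Definition 3.1.** A demonstrator may randomize and may know $T$. It is *consistent* if $\mathrm{Reg}_T(\theta)=o(T^\alpha)$ for all $\alpha>0$ and $\theta\in\mathbb R^d$. It is *$\varepsilon$-optimal at* $\theta\in\Theta$ if it is consistent and
$$\limsup_{T\to\infty}\mathrm{Reg}_T(\theta)/\log T\le(1+\varepsilon)C(\theta).$$
We omit "at $\theta$" when this holds throughout $\Theta$, and say *optimal* when $\varepsilon=0$.

The next two lemmas show that optimality forces the allocation to be visible, and that nothing more need be visible. Let $N_a$ count the plays of $a$.

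**Lemma 3.1.** *If the demonstrator is optimal at $\theta$, the distance from $(N_a/\log T)_{a\ne a^*}$ to the set of optimal allocations tends to zero in probability.*

**Lemma 3.2.** *Let $\nu(\cdot)$ be a Borel map on $\Theta$ such that $\nu(\theta)$ is feasible for $\theta$ and costs at most $(1+\varepsilon)C(\theta)$. There is an $\varepsilon$-optimal demonstrator with the following property. Suppose that $\theta,\theta'\in\Theta$ share their optimal action, that $\nu(\theta)=\nu(\theta')$, and that $\nu(\cdot)$ is Lipschitz near both points. Then the total variation distance between the laws of the two demonstrations tends to zero.*

## 4 THE INVERSE ESTIMATOR FOR DETERMINISTIC MDPS

A deterministic MDP is a directed acyclic graph with one source and one sink. Pairs are edges, and actions are source–sink paths.

Let $E$ be the set of edges outside $a^*$. A *detour* is a path in $E$ that meets $a^*$ exactly at its two endpoints. Its gap $\Delta_p$ is the gap of the action that follows $a^*$ except along $p$. The gap of any action is the sum of the gaps of its detours.

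For $y\in\mathbb R^E$, write $y(p)=\sum_{e\in p}y_e$. An allocation has *flow* $n=\sum_a\nu_a\bar a\in\mathbb R^E$, and the width of a detour is
$$w_p(n)=\Big(2\sum_{e\in p}1/n_e\Big)^{1/2}.$$

### 4.1 EXACT INVERSION

Consider the strictly convex program
$$\min_{y\in\mathbb R^E}\ \sum_{e\in E}n_e^2y_e^2\quad\text{subject to}\quad y(p)\ge w_p(n)\ \text{ for every detour }p. \tag{1}$$
Read $y_e$ as the loss on edge $e$, so that $n_ey_e$ is the regret paid there. The constraints say that the observed exploration was enough to rule out every detour.

**Lemma 4.1 (Exact inversion).** *Fix a path $a^*$ and an allocation whose flow $n$ is positive on $E$. Among gap vectors with unique optimal path $a^*$, exactly one makes this allocation optimal. It is given by $\Delta_p=x(p)$, where $x$ solves (1).*

**Algorithm 1: Inverse estimator**

*Input:* paths $a_1,\dots,a_T$, a level $L>0$, and a tolerance $\xi\in(0,1)$.

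1. Take the most frequent path as $a^*$. Count the visits $N_e$ to each edge $e\in E$. If some $N_e=0$, return $0$.
2. Put $n=N/L$, and choose numbers $\tilde w_p\in[(1-\xi)w_p(n),\,w_p(n)]$.
3. Let $\hat x$ solve (1) with right-hand sides $\tilde w_p$.
4. Return the reward $\hat\theta$ that equals $-\hat x$ on $E$ and $0$ on $a^*$. Call its gaps $\hat\Delta_a$.

Changing $L$ only rescales the output. An observer who does not know $L$ therefore loses just one positive factor. There may be exponentially many detours, but they need not be listed.

**Lemma 4.2.** *The numbers $\tilde w_p$ can be chosen so that Step 3 is a convex quadratic program with $O(dH\xi^{-1}\log(HT))$ variables and constraints.*

### 4.2 MAIN RESULT

We measure the error over all policies at once:
$$\mathrm{err}=\min\Big\{1,\ \max_{a\ne a^*}\frac{|\hat\Delta_a-\Delta_a|}{C\,\Delta_a^2}\Big\}.$$
Since $C$ scales inversely with the gaps, this quantity is scale-free. When $\mathrm{err}<1$, the relative error for action $a$ is at most $C\Delta_a\cdot\mathrm{err}$.

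**Theorem 4.1.** *There are universal constants $c_0,c_1$ for which the following holds. Take a deterministic MDP, $\theta\in\Theta$, $\varepsilon\in[0,1]$, $\xi\in(0,1/100]$ and $T\ge3$, with*
$$L\ge c_0\frac H\xi\log\frac{d\log T}{\xi},\qquad T\ge\frac{4CL}{\xi\Delta_{\min}}.$$
*Suppose the demonstrator satisfies two conditions.*

1. *Reliability: under any reward for which the path $a^*$ has gap at least $\xi\Delta_{\min}$, it plays $a^*$ in more than $T/2$ episodes with probability at most $e^{-L}$.*
2. *Efficiency: $\mathrm{Reg}_T(\theta)\le(1+\varepsilon)CL$.*

*Then Algorithm 1 satisfies $\mathbb E_\theta[\mathrm{err}]\le c_1\sqrt{\varepsilon+\xi}$. Reliability is needed only on a finite set of rewards determined by the MDP, $\theta$ and $\xi$.*

**Corollary 4.1.** *In a deterministic MDP, run Algorithm 1 with $L=\log T$ and tolerance $1/\log T$. For every demonstrator that is $\varepsilon$-optimal at $\theta$,*
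$$\limsup_{T\to\infty}\mathbb E_\theta[\mathrm{err}]\le c\sqrt\varepsilon,$$
*where $c$ is universal. In particular, one run of any optimal demonstrator identifies the reward up to potential shaping as $T\to\infty$.*

## 5 INFORMATION-THEORETIC LOWER BOUND

With unrelated arms, changing an allocation changes its cost to first order. In an MDP, exploration can be rerouted at only second-order cost, and this makes the square root necessary.

**Theorem 5.1.** *There are a deterministic MDP and constants $c,\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$, there are an $\varepsilon$-optimal demonstrator and rewards $\theta,\theta'\in\Theta$ such that every estimator satisfies*
$$\liminf_{T\to\infty}\max\{\mathbb E_\theta[\mathrm{err}],\mathbb E_{\theta'}[\mathrm{err}]\}\ge c\sqrt\varepsilon .$$
*This holds even if the estimator knows $a^*$, $\mu^*$ and the demonstrator's algorithm.*

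With the smallest admissible $\xi$, the other term in Theorem 4.1 is $\tilde O(\sqrt{H/L})$. Its power of $L$ is the usual sampling limit [Guo et al., 2022, Theorem 1]. Indeed, under the efficiency condition, lowering one reward in $E$ by $L^{-1/2}$ changes the law of all the data by a KL divergence of at most $C/\Delta_{\min}$.

## 6 A SQUARE-ROOT LAW FOR LINEAR BANDITS AND STOCHASTIC MDPS

In general an optimal allocation does not determine the gaps. It does determine the gaps of the actions whose constraints are binding, once those actions are known. If they span $k$ dimensions, this fixes $k$ parameters. The remaining gaps are set by Lagrange multipliers, which act through a symmetric $k\times k$ matrix. Hence at most $\min\{m-k,\ k(k+1)/2\}$ dimensions stay hidden.

**Theorem 6.1 (What must be revealed).** *Take any linear bandit with $\mu^*$ known, or any MDP. There is an observer that outputs at most $2\cdot4^{|\mathcal A|}$ affine subspaces, each of dimension at most $m-\sqrt{2m}+3/2$, with the following property. For every $\theta\in\Theta$ and every demonstrator optimal at $\theta$, the distance from the true gap vector to their union tends to zero in probability.*

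**Theorem 6.2 (What can be hidden).** *For every $k\ge2$ there are a linear bandit with $m=k(k+1)/2$ and a stochastic MDP with $m=k(k+1)/2+2$, each of which has*

- *a nonempty open set $U\subset\Theta$ of rewards with a common optimal action,*
- *a set $B$ of fewer than $\sqrt{2m}+3/2$ actions, and*
- *a demonstrator that is optimal throughout $\Theta$,*

*with the following property. If $\theta,\theta'\in U$ have the same $\mu^*$ and the same gaps on $B$, the total variation distance between the laws of their demonstrations tends to zero.*

For example, in a linear bandit with $5050$ unknown gap parameters, an optimal learner can reveal only $100$ of them, even to an observer who knows its algorithm.

## 7 DISCUSSION

In deterministic MDPs, a learner cannot conceal its gaps without raising the leading constant of its regret. In some linear bandits and stochastic MDPs, it can conceal almost all of them at no such cost.

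The results have limits. Theorem 4.1 is informative only for small $\varepsilon$, so it does not replace algorithm-specific estimators for learners that are far from optimal. Section 6 is asymptotic, and its list may be exponentially long. We do not treat unknown stochastic transitions or non-Gaussian noise, and we report no experiments.

## A NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $d,\ m$ | Dimensions of the reward parameter and of the gap space |
| $T,\ H$ | Number of rounds, longest episode |
| $K,\ \bar a$ | Directions that $a^*$ does not observe, projection of $a$ onto them |
| $\nu,\ n$ | Allocation over actions, its flow over pairs |
| $w_b,\ w_p$ | Width of an action, of a detour |
| $C$ | Graves–Lai constant |
| $\varepsilon,\ L,\ \xi$ | Relative excess regret, reliability level, tolerance |
| $\mathcal M$ | Event that $a^*$ is played in more than $T/2$ rounds |
| $Z_u$ | Likelihood ratio $d\mathbb P_{\theta+u}/d\mathbb P_\theta$ of all data, rewards included |

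## B TECHNICAL LEMMAS

**Lemma B.1.** *Let $\theta\in\Theta$.*

*(a) An allocation is feasible if and only if $u^\top V(\nu)u\ge2$ for every $u\in K$ such that $\langle\bar b,u\rangle>\Delta_b$ for some $b$. The optimal allocations form a nonempty compact set, and $C$ is continuous on $\Theta$.*

*(b) A feasible $\nu$ is optimal if and only if there are $\lambda_b\ge0$, vanishing unless $w_b(\nu)=\Delta_b$, such that*
$$\Delta_a\ge\sum_b\lambda_b\,\bar b^\top V^{-1}\bar I_aV^{-1}\bar b\quad\text{for all }a\ne a^*,\text{ with equality if }\nu_a>0. \tag{2}$$

*(c) In an MDP, with $n=\sum_a\nu_a\bar a$, condition (2) is equivalent to*
$$\Delta_a=\langle\bar a,x\rangle\ \text{ for all }a,\qquad\text{where }x_e=\sum_b\lambda_b\,b_e^2/n_e^2 . \tag{3}$$

*Proof.* (a) Suppose $V$ is singular. Then some $u\in\ker V$ has $\langle\bar b,u\rangle\ne0$ for some $b$. In a linear bandit this holds because the $\bar b$ span $K$. In an MDP, take a coordinate vector. A multiple of $u$ violates the condition.

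If $V\succ0$, the infimum of $u^\top Vu$ over $\langle\bar b,u\rangle>\Delta_b$ is $2\Delta_b^2/w_b^2$. This proves the equivalence. The feasible set is therefore closed and convex. It is nonempty, and the cost has bounded sublevel sets.

If every gap changes by a factor in $[1/r,r]$, then $r^2\nu$ remains feasible. So $C$ changes by a factor of at most $r^3$.

(b) These are the KKT conditions for the convex constraints $\bar b^\top V^{-1}\bar b\le\Delta_b^2/2$. Slater's condition holds by scaling.

(c) The right side of (2) is $\langle\bar a,x\rangle$, so (3) implies (2). Conversely, assume (2). The function $a\mapsto\Delta_a-\langle\bar a,x\rangle$ is affine and nonnegative on $\operatorname{conv}\mathcal A$. It vanishes at $a^*$ and on the support of $\nu$, hence at a mixture whose coordinates are all positive. The polytope consists of the nonnegative solutions of the flow equations, so this mixture is in its relative interior. The function thus vanishes identically. □

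**Lemma B.2.** *The vectors $\bar a$ span a space of dimension $m$. If $(\bar b)_{b\in B}$ are linearly independent, then $D\mapsto(D_b)_{b\in B}$ maps $\mathcal D$ onto $\mathbb R^B$.*

*Proof.* The projection, restricted to $\operatorname{span}\mathcal A$, has kernel $\mathbb Ra^*$. This is immediate for linear bandits. In an MDP, $a^*$ uses at most one pair per state, so a signed flow supported on these pairs is determined by its mass at the initial state. For the second claim, adding $u\in K$ to $\theta$ preserves $\langle a^*,\theta\rangle$ and changes $D_b$ by $-\langle\bar b,u\rangle$. □

## C PROOFS ABOUT THE DEMONSTRATOR

### C.1 PROOF OF LEMMA 3.1

Fix $u\in K$ with $\langle\bar b,u\rangle>\Delta_b$ for some $b$. Then $a^*$ is suboptimal under $\theta+u$. Consistency gives $\mathbb P_\theta(\mathcal M)\to1$ and $\mathbb P_{\theta+u}(\mathcal M)\le T^{-1+o(1)}$. For every $\eta>0$,
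$$\mathbb P_\theta\big(\mathcal M,\ Z_u\ge T^{-1+\eta}\big)\le T^{1-\eta}\,\mathbb P_{\theta+u}(\mathcal M)\to0 .$$
Under $\theta$, the variable $-\log Z_u-\frac12u^\top V(N)u$ is a sum of martingale differences. These vanish when $a^*$ is played and have bounded conditional variance otherwise. Its variance is therefore $O(\log T)$.

The vector $N/\log T$ is bounded in $L^1$, hence tight. By the previous paragraph, any weak limit $\nu$ satisfies $u^\top V(\nu)u\ge2$ almost surely. Taking a countable dense set of such $u$, Lemma B.1(a) shows that $\nu$ is almost surely feasible. Its expected cost is at most $C$ by Fatou's lemma, so it is almost surely optimal. □

### C.2 PROOF OF LEMMA 3.2

Put $\ell=\log T$ and $\eta=\ell^{-1/10}$. The *fallback* is a fresh run of UCB that treats actions as unrelated arms and uses the bonus $\ell/\sqrt j$ after $j$ plays. Returns are sub-Gaussian for each fixed $\theta$, so all its confidence intervals hold with probability $1-o(1/T)$. Its regret is thus $O(\ell^2)$.

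The demonstrator has three stages.

1. Play each action $\lceil\sqrt\ell\rceil$ times and compute the least-squares estimate $\tilde\theta$. Fall back if it is undefined, lies outside $\Theta$, or has $\max_a\nu_a(\tilde\theta)>\ell$. Otherwise let $\tilde a$ be its optimal action.
2. Play $\tilde a$ for $\lceil\ell^2\rceil$ rounds. Then, in a fixed order, play each $a\ne\tilde a$ exactly $N'_a=\lceil\ell\nu_a(\tilde\theta)\rceil+J_a$ times. The $J_a$ are independent uniform integers in $[\eta\ell,2\eta\ell]$.
3. Let $G$ and $\check\theta$ be the Gram matrix and least-squares estimate from Stage 2 alone. Commit to $\tilde a$ if $G\succ0$ and
$$\langle\tilde a-a,\check\theta\rangle\ge\sqrt{2\ell}\,\|\tilde a-a\|_{G^{-1}}\quad\text{for all }a\neq\tilde a .$$
Otherwise fall back.

**Consistency.** Given Stage 1 and the design of Stage 2, we have $\check\theta\sim N(\theta,G^{-1})$. The probability of committing to a suboptimal action is therefore at most $e^{-\ell}=1/T$. The first two stages last $O(\ell^2)$ rounds, so the regret is $O(\ell^2)$ for every $\theta$.

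**Optimality.** Fix $\theta\in\Theta$, and call an event *likely* if it fails with probability $o(\ell^{-2})$. The event $\|\tilde\theta-\theta\|\le\ell^{-1/5}$ is likely. On it, for large $T$, we have $\tilde a=a^*$ and $\Delta_a(\tilde\theta)=(1+o(\eta))\Delta_a$. The allocation $\nu(\tilde\theta)$ is bounded, and its cost under $\theta$ is at most $(1+\varepsilon)C+o(1)$. For some $c>0$, it follows that
$$N'\ge(1+c\eta)\,\ell\,\nu(\tilde\theta),\qquad V(N')\succeq c\eta\ell I .$$

We claim that the following is likely:
$$\|a^*-a\|^2_{G^{-1}}\le(1+o(\eta))\,\bar a^\top V(N')^{-1}\bar a+o(\eta/\ell). \tag{4}$$
In a linear bandit, split $G$ along $\mathbb Ra^*\oplus K$. The $K$ block is $V(N')$, the off-diagonal block is $O(\ell)$, and the Schur complement of the $K$ block is at least $\ell^2\|a^*\|^2$. Block inversion gives (4) with remainder $O(\eta^{-2}\ell^{-2})$.

In an MDP, $G$ is the diagonal matrix of visit counts. By Chernoff's bound, it is likely that these are all within a factor $1\pm\ell^{-1/5}$ of their means. The means on the support of $a^*$ have order $\ell^2$, which again gives (4).

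By (4) and the feasibility of $\nu(\tilde\theta)$, the threshold in Stage 3 is at most $(1-c'\eta)\Delta_a$ for some $c'>0$. The test statistic has mean $\Delta_a$ and variance $O(1/\ell)$. Committing to $a^*$ is therefore likely, and the regret is at most $((1+\varepsilon)C+o(1))\ell$.

**Indistinguishability.** Suppose $\nu(\cdot)$ is Lipschitz near $\theta$. On the likely event,
$$\lceil\ell\nu_a(\tilde\theta)\rceil-\lceil\ell\nu_a(\theta)\rceil=O(\ell^{4/5}).$$
Each $J_a$ is uniform on about $\ell^{9/10}$ integers. Given Stage 1, the law of $N'$ is thus within total variation $O(\ell^{-1/10})$ of the law of $\lceil\ell\nu(\theta)\rceil+J$.

The demonstration is therefore within $o(1)$ of one that uses the latter counts and always commits to $a^*$. The law of that demonstration depends only on $a^*$ and $\nu(\theta)$. □

When applying this lemma, we specify $\nu(\cdot)$ on an open set and use an optimal allocation elsewhere. A Borel choice exists because the set of optimal pairs $(\theta,\nu)$ is semialgebraic.

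## D INVERSE ESTIMATOR PROPERTIES

### D.1 PROOF OF LEMMA 4.1

Squared widths add over the detours of an action, and so do gaps. The constraints of single detours therefore imply all the others, strictly. In particular, multipliers are supported on single detours.

Occupancies are $0$ or $1$, so $b_e^2=b_e$. By Lemma B.1, the allocation is optimal for $\Delta$ exactly when there are $x$ and $\lambda\ge0$ such that $\Delta_p=x(p)$ for every detour and
$$n_e^2x_e=\sum_{p\ni e}\lambda_p,\qquad x(p)\ge w_p(n),\qquad\lambda_p\big(x(p)-w_p(n)\big)=0. \tag{5}$$
These are precisely the KKT conditions of (1) with its objective halved. That program is feasible and strictly convex, so $x$ exists and is unique. Since $x(p)\ge w_p>0$, the reward equal to $-x$ on $E$ and $0$ on $a^*$ has $a^*$ as its unique optimal path. □

### D.2 PROOF OF LEMMA 4.2

Use the grid of numbers $(1+\xi/H)^i/T\le H$ with $i\ge0$. Along a detour, start from $r=0$. At each edge $e$, add $1/N_e$ to $r$ and round down to the grid. The final value $r_p$ is at most $\sum_{e\in p}1/N_e$, and at least $(1+\xi/H)^{-H}\ge1-\xi$ times this sum. Take $\tilde w_p=\sqrt{2Lr_p}$.

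Detours lift to paths in an acyclic graph on nodes $(s,r)$, which has $O(dH\xi^{-1}\log(HT))$ edges. By shortest-path duality, the constraints $y(p)\ge\tilde w_p$ hold exactly when there is a potential $\phi$ on the reachable nodes such that

- $\phi=0$ at the nodes where detours start,
- $\phi(s',r')\le\phi(s,r)+y_e$ along each lifted edge, and
- $\phi(s,r)\ge\sqrt{2Lr}$ at the nodes where detours end.

These are linear constraints of the stated size. □

### D.3 STABILITY

Fix $\theta\in\Theta$, the flow $n^*$ of an optimal allocation, and $x,\lambda$ satisfying (5) at $n^*$. Define
$$f_e=\sum_{p\ni e}\lambda_p,\qquad\gamma_e=n_e^*x_e=\frac{f_e}{n_e^*},\qquad\alpha_p=\frac{\lambda_p\Delta_p^2}2,\qquad u^p_e=\frac{2\cdot\mathbf 1\{e\in p\}}{\Delta_pn^*_e}.$$
Whenever $\lambda_p>0$ we have $\sum_{e\in p}1/n_e^*=\Delta_p^2/2$, and hence $u^p(p)=\Delta_p$. Direct substitution gives
$$\sum_p\alpha_p=\sum_e\gamma_e=C,\qquad\sum_p\alpha_p(u^p_e)^2/2=x_e . \tag{6}$$
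An edge $e\in E$ on a path of gap $\Delta_{\min}$ has $n_e^*\ge2/\Delta_{\min}^2$. Since $C\ge\Delta_{\min}n^*_e$, we obtain
$$C\Delta_{\min}\ge2 . \tag{7}$$

The next lemma is deterministic. Its vector $z$ will later be the demonstrator's estimation noise.

**Lemma D.1.** *Let $n>0$ be the flow of an allocation, and write $w_p=w_p(n)$. Let $0\le\zeta\le1/4$ and $z\in\mathbb R^E$ satisfy*
$$Hn_ez_e^2/2\le\zeta\ \text{ for all }e,\qquad\Delta_p-z(p)\ge w_p\ \text{ for all }p.$$
*Let $\hat x$ solve (1) with right-hand sides in $[(1-\zeta/2)w_p,\,w_p]$. Put*
$$Y_p=\tfrac12\sum_{e\in p}n_e(u^p_e-z_e)^2-1,\qquad Y=\sum_p\alpha_pY_p,\qquad\kappa=Y/C+\zeta .$$
*Then $Y\ge0$. If $\kappa\le1$, then $|\hat x(p)-\Delta_p|\le53\,C\sqrt\kappa\,\Delta_p^2$ for every detour $p$.*

*Proof.* **Step 1: one detour.** For a fixed $p$, use the Euclidean norm $|v|^2=\frac12\sum_{e\in p}n_ev_e^2$ and its inner product. The vector $\hat u_e=2/(w_pn_e)$ has norm $1$, and its inner product with any $v$ is $v(p)/w_p$. Thus $|v(p)|\le w_p|v|$.

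Since $|z|^2\le\zeta$, we get $|z(p)|\le w_p\sqrt\zeta\le w_p/2$. The second hypothesis then yields
$$w_p\le2\Delta_p . \tag{8}$$
If $\lambda_p>0$, expanding the square gives
$$Y_p=|u^p-z-\hat u|^2+2\Big(\frac{\Delta_p-z(p)}{w_p}-1\Big). \tag{9}$$
Both terms are nonnegative. Hence $Y\ge0$ and $|u^p-\hat u|^2\le2(Y_p+\zeta)$.

**Step 2: comparing the flows.** Put $\rho_e=n_e/n^*_e$, $g_e=\rho_e+1/\rho_e-2\ge0$ and $\Gamma=\sum_e\gamma_eg_e$. Then
$$\Gamma=\sum_p\lambda_p\sum_{e\in p}n_e\Big(\frac1{n^*_e}-\frac1{n_e}\Big)^2=\frac12\sum_p\lambda_p\,|\Delta_pu^p-w_p\hat u|^2 .$$
For $\lambda_p>0$ we have $|\Delta_p-w_p|=|(u^p-\hat u)(p)|\le w_p|u^p-\hat u|$. Together with (8), this gives $|\Delta_pu^p-w_p\hat u|\le3\Delta_p|u^p-\hat u|$. Therefore
$$\Gamma\le18\sum_p\alpha_p(Y_p+\zeta)=18C\kappa .$$

**Step 3: comparing the solutions.** Let $\delta=x-z-\hat x$ and $\|\delta\|^2=\sum_en_e^2\delta_e^2$. The vector $x-z$ is feasible for the program that defines $\hat x$, so $\sum_en_e^2\hat x_e\delta_e\ge0$. Consequently
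$$\|\delta\|^2\le\sum_en_e^2(x_e-z_e)\delta_e=\sum_ef_e\delta_e+\sum_e\gamma_e(\rho_e-1/\rho_e)\,n_e\delta_e-\sum_e(n_ez_e)\,n_e\delta_e .$$
By (9), (8) and (7), the first sum satisfies
$$\sum_p\lambda_p\delta(p)\le\sum_p\lambda_pw_p\frac{Y_p+\zeta}2\le\sum_p\frac{2\alpha_p}{\Delta_p}(Y_p+\zeta)\le C^2\kappa .$$
For the second sum, use $(\rho_e-1/\rho_e)^2=g_e^2+4g_e$ and $\kappa\le1$:
$$\sum_e\gamma_e^2(\rho_e-1/\rho_e)^2\le\Gamma^2+4C\Gamma\le400\,C^2\kappa .$$
For the third, the allocation has cost $\langle n,x\rangle=\sum_e\gamma_e\rho_e\le2C+\Gamma\le20C$. Also $\sum_en_e\le H\langle n,x\rangle/\Delta_{\min}$. By (7),
$$\sum_en_e^2z_e^2\le\frac{2\zeta}H\sum_en_e\le20\,C^2\kappa .$$
Cauchy–Schwarz now gives $\|\delta\|^2\le C^2\kappa+25C\sqrt\kappa\,\|\delta\|$, so $\|\delta\|\le26C\sqrt\kappa$.

Finally, for any detour, (8) and (7) give
$$|\hat x(p)-\Delta_p|\le\|\delta\|\,w_p^2/2+w_p\sqrt\zeta\le53\,C\sqrt\kappa\,\Delta_p^2 .\qquad\square$$

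### D.4 RELIABILITY FORCES EMPIRICAL FEASIBILITY

Assume the hypotheses of Theorem 4.1. Let $S_{e,j}$ be the sum of the first $j$ noise variables of edge $e$. Put $S_e=S_{e,N_e}$ and $z_e=S_e/N_e$, with $z_e=0$ if $N_e=0$. For $u\in\mathbb R^E$,
$$-\log Z_u=\sum_e\big(N_eu_e^2/2-u_eS_e\big).$$

Let $X=\max_{e\in E,\,1\le j\le T}S_{e,j}^2/(2j)$. The Gaussian maximal inequality, applied on dyadic blocks of $j$, gives
$$\mathbb P(X\ge t)\le2d(1+\log_2T)e^{-t/2}.$$
For large enough $c_0$, it follows that
$$\mathbb P(HX>\xi L)\le\xi,\qquad H\,\mathbb EX\le\xi L . \tag{10}$$

**Lemma D.2.** *There is an event $\Omega\subset\mathcal M$ of probability at least $1-3\xi$ on which $HX\le\xi L$, every $N_e$ is positive, and*
$$\Delta_p-z(p)\ge(1-5\xi)\,w_p(N/L)\quad\text{for every detour }p .$$

*Proof.* Let $M=\lceil H^2/\xi^2\rceil$. Let $\mathcal U$ consist of the vectors $(1+\xi)\Delta_p\,\omega'$, where $p$ is a detour and $\omega'$ is a probability vector on $p$ with entries in $\mathbb Z/M$. For $u\in\mathcal U$, the path $a^*$ has gap at least $\xi\Delta_{\min}$ under $\theta+u$. These are the only rewards for which we use reliability. It gives
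$$\mathbb P_\theta\big(\mathcal M,\ -\log Z_u<(1-\xi)L\big)\le e^{(1-\xi)L}\,\mathbb P_{\theta+u}(\mathcal M)\le e^{-\xi L}.$$
We have $|\mathcal U|\le((d+1)(M+1))^H$ and $H\le d$, so $|\mathcal U|e^{-\xi L}\le\xi$ for large enough $c_0$. Markov's inequality gives $\mathbb P_\theta(\mathcal M^c)\le2\,\mathrm{Reg}_T/(T\Delta_{\min})\le\xi$.

Let $\Omega$ be the event that $\mathcal M$ holds, $HX\le\xi L$, and $-\log Z_u\ge(1-\xi)L$ for all $u\in\mathcal U$. It has probability at least $1-3\xi$, and we now work on it. If some $N_e$ were zero, a vector $u\in\mathcal U$ supported on $e$ would have $Z_u=1$. Hence every $N_e$ is positive.

Fix $p$, and put $R=\sum_{e\in p}1/N_e$ and $W=w_p(N/L)=\sqrt{2LR}$. Since $\sum_{e\in p}S_e^2/N_e\le2\xi L$, Cauchy–Schwarz gives $|z(p)|\le W\sqrt\xi$. This proves the claim if $\Delta_p\ge2W$. Assume instead that $\Delta_p<2W$, and set $D=(1+\xi)\Delta_p\le3W$.

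Let $\omega_e=1/(N_eR)$ on $p$. Round every entry except a largest one down to $\mathbb Z/M$, and give the remainder to that largest entry. Call the result $\omega'$, so that $D\omega'\in\mathcal U$. The vector $v=D(\omega'-\omega)$ satisfies $v(p)=0$ and
$$\sum_eN_ev_e^2=\frac{D^2}R\sum_{e\in p}\frac{(\omega_e'-\omega_e)^2}{\omega_e}\le18L\Big(\frac HM+\frac{H^3}{M^2}\Big)\le36\xi^2L .$$
Because $N_e\omega_e$ is constant on $p$, the cross term $\sum_eN_e\omega_ev_e$ vanishes. Therefore
$$|\log Z_{D\omega'}-\log Z_{D\omega}|\le18\xi^2L+6\xi\sqrt L\,\sqrt{2\xi L}\le2\xi L .$$
It follows that
$$(1-3\xi)L\le-\log Z_{D\omega}=L\,D\,(D-2z(p))/W^2 .$$
Both $D$ and $D-2z(p)$ are thus positive, and the AM–GM inequality gives $D-z(p)\ge(1-3\xi)W$. Subtracting $\xi\Delta_p\le2\xi W$ completes the proof. □

### D.5 PROOF OF THEOREM 4.1

Put $L'=(1-5\xi)^2L$, $n=N/L'$ and $\zeta=2\xi$. On $\Omega$, Lemma D.2 shows that Lemma D.1 applies to $n$, $z$ and the vector $(1-5\xi)\hat x$, where $\hat x$ is computed by Algorithm 1. Undoing this scaling and using (7),
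$$\mathrm{err}\le56\sqrt\kappa+3\xi\quad\text{on }\Omega .$$
This bound is trivially true when $\kappa>1$.

Define $Y$ by the same formula on the whole sample space, so that $Y\ge-C$ everywhere. By (6),
$$L'(Y+C)=\sum_eN_ex_e-\sum_p\alpha_p\sum_{e\in p}u^p_eS_e+\sum_p\alpha_p\sum_{e\in p}N_ez_e^2/2 .$$
The first term equals $\sum_t\Delta_{a_t}$. The second has mean zero, since each $S_e$ is a sum of martingale differences. The third is at most $CHX$. By efficiency and (10),
$$\frac{\mathbb EY}C\le\frac{1+\varepsilon+\xi}{(1-5\xi)^2}-1\le\varepsilon+24\xi .$$
Using $Y\ge-C$ off $\Omega$, we obtain $\mathbb E[\kappa\mathbf 1_\Omega]\le\varepsilon+29\xi$. Jensen's inequality gives
$$\mathbb E[\mathrm{err}]\le56\sqrt{\varepsilon+29\xi}+6\xi\le c_1\sqrt{\varepsilon+\xi}.\qquad\square$$

### D.6 PROOF OF COROLLARY 4.1

Since $\mathrm{err}\le1$, we may assume $\varepsilon\le1/2$. Fix $\xi\le1/100$ and put $L=(1-\xi)\log T$. The finite set $\mathcal U$ does not depend on $T$. Consistency and Markov's inequality therefore give reliability on $\theta+\mathcal U$ for large $T$. Efficiency holds for large $T$ with $\varepsilon+3\xi$ in place of $\varepsilon$. The size conditions also hold eventually, so Theorem 4.1 applies.

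Using the level $\log T$ multiplies the output by $(1-\xi)^{-1/2}$. By (7), the error becomes at most $2\,\mathrm{err}+\xi$. Let $T\to\infty$ and then $\xi\to0$. □

## E LOWER BOUND PROOFS

*Proof of Theorem 5.1.* Let $a^*$ be a single edge of reward $0$ from the source to the sink. Add a path $P_1$ of 12 edges from the source to a vertex $v$, and a disjoint path $P_2$ of 12 edges from a vertex $v'$ to the sink. Add three more edges: $e_1$ from $v$ to the sink, $e_2$ from the source to $v'$, and $e_3$ from $v$ to $v'$. The detours are $P_1e_1$, $e_2P_2$ and $P_1e_3P_2$.

Let $\nu^\circ$ give each detour weight $1/2$. Its flow $n^\circ$ is $1$ on $P_1\cup P_2$ and $1/2$ on each $e_i$. The widths are $(\sqrt{28},\sqrt{28},\sqrt{52})$.

Take the multipliers $(\lambda,\lambda,0)$ with $\lambda=\sqrt{28}/16$. Then (5) holds with $x=\lambda$ on $P_1\cup P_2$, $x=4\lambda$ on $e_1$ and $e_2$, and $x=0$ on $e_3$. So $\nu^\circ$ is optimal for $\theta_0=-x$, whose gaps are $(\sqrt{28},\sqrt{28},\sqrt{63})$.

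Pick $e_0\in P_1$. For small $\eta\ge0$, set $x^\eta=x+\eta(\mathbf 1_{e_0}-\mathbf 1_{e_1})$ and $\theta_\eta=-x^\eta$. Only the third gap changes, and it increases by $\eta$. The allocation $\nu^\circ$ remains feasible, with cost $C(\theta_0)+\eta/2$.

Let $f_e=\sum_{p\ni e}\lambda_p$. Any flow $n$ that is feasible for $\theta_\eta$ satisfies the first two constraints, so $\sum_ef_e/n_e\le C(\theta_0)$ by (6). Hence
$$\begin{aligned}\langle n,x^\eta\rangle&\ge\sum_e\big(n_ex^\eta_e+f_e/n_e\big)-C(\theta_0)\ \ge\ 2\sum_e\sqrt{x_e^\eta f_e}-C(\theta_0)\\&=C(\theta_0)+\eta\,(n^\circ_{e_0}-n^\circ_{e_1})-O(\eta^2)\ =\ C(\theta_0)+\eta/2-O(\eta^2).\end{aligned}$$
Take $\eta=c'\sqrt\varepsilon$ with $c'$ small. Then $\nu^\circ$ costs strictly less than $(1+\varepsilon)C$ at both $\theta_0$ and $\theta_\eta$.

Define $\nu(\theta)=\nu^\circ\max_pw_p(n^\circ)^2/\Delta_p(\theta)^2$ on the open set where $a^*$ is uniquely optimal and this allocation costs less than $(1+\varepsilon)C(\theta)$. This rule is feasible and locally Lipschitz, and it equals $\nu^\circ$ at both rewards.

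Lemma 3.2 gives an $\varepsilon$-optimal demonstrator under which the two laws have vanishing total variation distance. Any estimate of the third gap is at least $\eta/2$ away from one of its two values. Since $C$ and the gaps stay bounded, the theorem follows. □

## F PROOFS OF THE SQUARE-ROOT LAW

### F.1 PROOF OF THEOREM 6.1

The most played action is $a^*$ with probability tending to one, so the observer can form $\mathcal D$. Put $s=\sqrt{2m}$, $\hat\nu=N/\log T$ and $\hat V=V(\hat\nu)$. If $\hat V$ is singular, output any single point. Otherwise list two kinds of subspaces.

1. For each $B$ such that $(\bar b)_{b\in B}$ are linearly independent and $|B|\ge s-3/2$, list
$$\{D\in\mathcal D:\ D_b=w_b(\hat\nu)\text{ for all }b\in B\}.$$
2. For each $B$ such that $(\bar b)_{b\in B}$ has rank $k<s-3/2$, and each $J$ such that $(\bar a)_{a\in J}$ is a basis of $\operatorname{span}\{\bar a:a\in\mathcal A\}$, list
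$$\Big\{D\in\mathcal D:\ (D_a)_{a\in J}\in\operatorname{span}\big\{(\bar b^\top\hat V^{-1}\bar I_a\hat V^{-1}\bar b)_{a\in J}:b\in B\big\}\Big\}.$$

By Lemma B.2, a subspace of the first kind has codimension $|B|$. For the second kind, $D\mapsto(D_a)_{a\in J}$ is an affine bijection. The spanning vectors are linear images of the matrices $\bar b\bar b^\top$, so they span at most $k(k+1)/2$ dimensions. The codimension therefore exceeds
$$m-\tfrac12(s-\tfrac32)(s-\tfrac12)=s-\tfrac38 .$$

Now let $\nu$ be optimal for $\theta$, and let $B$ be the support of its multipliers.

- If $(\bar b)_{b\in B}$ has rank at least $s-3/2$, pass to a maximal independent subset. Its constraints are binding, so $\Delta$ lies in a subspace of the first kind computed at $\nu$.
- Otherwise choose a basis $J$ on which (2) holds with equality. In a linear bandit, the support of $\nu$ contains one because $V(\nu)\succ0$. In an MDP, any basis works by (3). Then $\Delta$ lies in a subspace of the second kind computed at $\nu$.

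In either case, the distance from $\Delta$ to the corresponding subspace computed at $\hat\nu$ tends to zero as $\hat\nu\to\nu$. In the second case this is seen by keeping the same coefficients $\lambda_b$. Lemma 3.1 and compactness of the set of optimal allocations finish the proof. □

### F.2 PROOF OF THEOREM 6.2 FOR LINEAR BANDITS

By Lemma 3.2, it suffices in each model to find, on an open set of rewards, a smooth choice of optimal allocation that depends only on $\mu^*$ and the gaps on $B$.

Let $P,P'$ range over the $m=k(k+1)/2$ subsets of $[k]$ of size one or two. Put $v_P=(|P\cap P'|)_{P'}\in\mathbb R^m$ and $Q_{PP'}=|P\cap P'|^2$. The matrices $\mathbf 1_P\mathbf 1_P^\top$ form a basis of the symmetric $k\times k$ matrices, and $Q$ is their Gram matrix. So $Q$ is invertible.

For small $\tau>0$, take these actions in $\mathbb R\times\mathbb R^m$, where $e_P$ is a coordinate vector:
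$$a^*=(1,0),\qquad a_P=\big(1-2(Q\mathbf 1)_P,\ e_P\big),\qquad b_P=\big(1-\tau\sqrt{2(Q\mathbf 1)_P},\ \tau v_P\big).$$
For $\theta$ near $\theta^\circ=(1,0)$, the action $a^*$ is uniquely optimal. Define
$$y=Q^{-1}\big(\Delta_{b_P}^2/(2\tau^2)\big)_P,\qquad\lambda=\tau^{-2}Q^{-1}\big(\Delta_{a_P}/y_P^2\big)_P .$$
Allocate $1/y_P$ to $a_P$ and nothing to $b_P$. Give $b_P$ the multiplier $\lambda_P$ and $a_P$ the multiplier $0$. Then $V^{-1}=\operatorname{diag}(y)$. By construction, $w_{b_P}=\Delta_{b_P}$, and (2) holds with equality for every $a_P$.

The remaining conditions of Lemma B.1(b) hold strictly at $\theta^\circ$.

- The vectors $y=\mathbf 1$ and $\lambda=2\tau^{-2}\mathbf 1$ are positive.
- The widths satisfy $w_{a_P}=\sqrt2<2\le\Delta_{a_P}$.
- For $b_P$, the right side of (2) is $2\tau^2\sum_{P'}\langle v_P,v_{P'}\rangle^2$. For small $\tau$ this is below $\Delta_{b_P}=\tau\sqrt{2(Q\mathbf 1)_P}$.

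The allocation is therefore optimal on a neighborhood $U$ of $\theta^\circ$. It depends only on the gaps of the $b_P$. Since $v_{\{i,j\}}=v_{\{i\}}+v_{\{j\}}$, these are determined by $\mu^*$ and the gaps on $B=\{b_{\{i\}}:i\in[k]\}$. Finally, $|B|=k<\sqrt{2m}$. □

### F.3 PROOF OF THEOREM 6.2 FOR MDPS

**The environment.** For $i\ne j$ in $[k]$, there is a state $t_{ij}=t_{ji}$ with a single action, which ends the episode. The initial state offers three choices.

- *Stop* ends the episode. This will be $a^*$.
- *Gamble* leads to a uniformly random state among $s_1,\dots,s_k$. At $s_i$, the action *out* ends the episode, and the action *in* leads to $t_{ij}$ for a uniformly random $j\ne i$.
- *Walk* leads along a corridor of $h$ pairs, counting *walk* itself, to a hub. There the agent may *exit* or move to any chosen $t_{ij}$.

Let $a_\sigma$, for $\sigma\in\{0,1\}^k$, be the policy that gambles and plays *in* at $s_i$ exactly when $\sigma_i=1$. Let $a_{\rm ex}$ and $a_{ij}$ be the policies that walk. The gap of $a_\sigma$ has the form $\beta_0+\sum_i\sigma_i\beta_i$. The numbers $\beta_0,\dots,\beta_k$, $\Delta_{\rm ex}$ and $\Delta_{ij}$ are free coordinates on $\mathcal D$, so $m=k(k+1)/2+2$. We will hide all the $\Delta_{ij}$.

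**The allocation.** Let $n_g$ be the flow on *gamble*. Let $n_i^+$ and $n_i^-$ be the flows on *in* and *out* at $s_i$, so that $n_i^++n_i^-=n_g/k$. Any positive flows of this form are realized by the weights
$$\nu_\sigma=n_g\prod_i(kn_i^+/n_g)^{\sigma_i}(kn_i^-/n_g)^{1-\sigma_i}.$$
The flow at $t_{ij}$ is $n_{ij}=\nu_{ij}+(n_i^++n_j^+)/(k-1)$, and the flow in the corridor is $n_c=\nu_{\rm ex}+\sum_{i<j}\nu_{ij}$. With $q=1/(k(k-1))$,
$$\frac{w_{a_\sigma}^2}2=\frac1{n_g}+\frac1{k^2}\sum_i\Big(\frac{\sigma_i}{n_i^+}+\frac{1-\sigma_i}{n_i^-}\Big)+q^2\sum_{i<j}\frac{(\sigma_i+\sigma_j)^2}{n_{ij}} .$$

We make all $2^k$ of these constraints binding. Matching coefficients with $\frac12(\beta_0+\sum_i\sigma_i\beta_i)^2$ gives $n_{ij}=2q^2/(\beta_i\beta_j)$ and
$$\frac1{n_g}+\frac1{k^2}\sum_i\frac1{n_i^-}=\frac{\beta_0^2}2,\qquad\frac1{k^2}\Big(\frac1{n_i^+}-\frac1{n_i^-}\Big)=\beta_i\Big(\beta_0+\frac{\beta_i}2-\sum_{j\in[k]\setminus\{i\}}\frac{\beta_j}2\Big). \tag{11}$$
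At $\beta^\circ=(\sqrt{3/k},0,\dots,0)$, system (11) has the solution $n_i^\pm=1$, $n_g=2k$. Its linearization there is nonsingular. Indeed, the second set of equations forces $dn_i^+=dn_i^-=dn_g/(2k)$, and the first then forces $dn_g=0$. So (11) has a smooth solution near $\beta^\circ$.

For $\beta$ near $\beta^\circ$ with every $\beta_i>0$, the $n_{ij}$ are large, so the $\nu_{ij}$ are positive. Define $\nu_{\rm ex}$ by making the exit constraint binding:
$$h/n_c+1/\nu_{\rm ex}=\Delta_{\rm ex}^2/2 .$$
The resulting allocation is a smooth function of $\beta$ and $\Delta_{\rm ex}$ alone.

**The multipliers.** Use multipliers $\lambda_\sigma$ and $\lambda_{\rm ex}$, and give each $a_{ij}$ the multiplier $0$. Let $\Lambda$, $\Lambda_i$ and $\Lambda_{ij}$ be the sums of $\lambda_\sigma$ against $1$, $\sigma_i$ and $\sigma_i\sigma_j$. Put $x_{ij}=q^2(\Lambda_i+\Lambda_j+2\Lambda_{ij})/n_{ij}^2$. Condition (3) becomes
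$$\beta_0=\frac\Lambda{n_g^2}+\frac1{k^3}\sum_i\frac{\Lambda-\Lambda_i}{(n_i^-)^2},\qquad\beta_i=\frac1{k^3}\Big(\frac{\Lambda_i}{(n_i^+)^2}-\frac{\Lambda-\Lambda_i}{(n_i^-)^2}\Big)+q\sum_{j\neq i}x_{ij}, \tag{12}$$
$$\Delta_{\rm ex}=\lambda_{\rm ex}\Big(\frac h{n_c^2}+\frac1{\nu_{\rm ex}^2}\Big),\qquad\Delta_{ij}=\frac{\lambda_{\rm ex}h}{n_c^2}+x_{ij}. \tag{13}$$

This square linear system in $(\Lambda,\Lambda_i,\Lambda_{ij},\lambda_{\rm ex})$ is invertible for positive $\beta$ near $\beta^\circ$. First, (13) determines $\lambda_{\rm ex}$ and the $x_{ij}$. Next, (12) determines $\Lambda$ and the $\Lambda_i$, because at $\beta^\circ$ its homogeneous form forces $\Lambda_i=\Lambda/2$ and then $3\Lambda/(4k^2)=0$. Last, the $x_{ij}$ determine the $\Lambda_{ij}$.

**A base point.** Impose $\Lambda_{ij}=\Lambda/4$ and solve (12). As $\beta\to\beta^\circ$ through positive vectors, $n_{ij}\to\infty$. The solution tends to one with $\Lambda>0$ and $\Lambda_i=\Lambda/2$, and these are the moments of a uniform measure on the cube.

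The functions $1,\sigma_i,\sigma_i\sigma_j$ are linearly independent on the cube. All nearby moments are therefore realized by strictly positive $\lambda_\sigma$. Fix a positive $\beta$ close enough to $\beta^\circ$ for this to apply. This also fixes numbers $x_{ij}>0$ that do not depend on $h$.

Choose $\Delta_{\rm ex}$ so that $\nu_{\rm ex}=1$, and define $\lambda_{\rm ex}$ and $\Delta_{ij}$ by (13). As $h\to\infty$, the width $w_{a_{\rm ex}}=\Delta_{\rm ex}$ has order $\sqrt h$, so $\lambda_{\rm ex}\to0$. The difference $w_{a_{ij}}^2-w_{a_{\rm ex}}^2$ does not depend on $h$, so $w_{a_{ij}}-w_{a_{\rm ex}}\to0$. Thus
$$\Delta_{ij}-w_{a_{ij}}=x_{ij}-\lambda_{\rm ex}-(w_{a_{ij}}-w_{a_{\rm ex}})\longrightarrow x_{ij}>0 .$$
Fix $h$ large enough that every constraint for an $a_{ij}$ is strict.

**Conclusion.** At this base point all gaps are positive, the multipliers $\lambda_\sigma$ and $\lambda_{\rm ex}$ are positive, and the remaining constraints are strict. Since (12)–(13) is invertible, these properties persist when all $m$ gap coordinates vary in a small neighborhood. By Lemma B.1, the allocation is optimal on the corresponding open set $U$ of rewards.

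The allocation depends only on the gaps on $B=\{a_\sigma:\sum_i\sigma_i\le1\}\cup\{a_{\rm ex}\}$. Since $2m=k^2+k+4$, we have $|B|=k+2<\sqrt{2m}+3/2$. Lemma 3.2 completes the proof. □
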